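# Submodular Maximization under a Hidden Supermodular Constraint: Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Srivastava and Teng bound the performance of the ratio greedy algorithm under a supermodular budget in terms of the curvature of the cost. Curvature depends on how the constraint is written: $|S|^2\le k^2$ and $|S|\le k$ admit the same sets, but have curvatures $2/3$ and $0$. We ask whether an algorithm can benefit from the best description of a constraint without being given that description.

We show that it can, and that it needs no cost values at all. Let $\gamma^*$ be the infimum of the curvatures of all supermodular costs defining the feasible sets, and let $c$ be the curvature of the objective. Using only yes/no feasibility queries to the constraint, a deterministic polynomial-time algorithm achieves the ratio
$$(1-c)(1-\gamma^*)+c\left(1-e^{-(1-\gamma^*)}\right)-\varepsilon .$$
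Like greedy, it overflows by at most one element. For $0<c<1$, this improves the known greedy guarantee even when greedy is given the best description. A matching query lower bound shows that the ratio is optimal in this model and that $\varepsilon$ cannot be removed. We also give guarantees without overflow.

## 1 Introduction

The standard way to spend a budget on a submodular objective is to choose, repeatedly, the element with the best ratio of gain to cost. Srivastava and Teng [10] analyzed this rule for supermodular costs, using a new notion of curvature.

Both the rule and its guarantee depend on the numerical values of the cost. The optimization problem depends only on which sets fit. For example, raising a linear cost and its budget to the power $p$ leaves the problem unchanged, but can lower the guarantee from $1-1/e$ to about $2^{-p}$. In general, a better description may be unrelated to the given one and may take exponential space to write down. We determine what can be guaranteed in terms of the constraint itself.

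### 1.1 Algorithmic Characterizations

Let $f$ be a normalized monotone submodular function on a ground set $V$ of size $n\ge2$. Let $\mathcal F$ be a nonempty downward-closed family of *feasible* sets, and let $S^*$ maximize $f$ over $\mathcal F$.

A *representation* of $\mathcal F$ is a normalized monotone supermodular function $g$ and a budget $\theta>0$ with $\mathcal F=\{S:g(S)\le\theta\}$. Following [10], $g$ has curvature at most $\gamma$ if
$$(1-\gamma)\,g(T\mid S)\le g(T)\qquad\text{whenever } g(T)\ge g(S). \tag{1}$$
We define the **intrinsic curvature** $\gamma^*$ of $\mathcal F$ as the infimum of the curvatures of its representations.

A *feasibility query* asks whether $S\in\mathcal F$. An arbitrary representation may reveal nothing more.

**Proposition 1.1 (Uninformative Representations).** *Every $\mathcal F$ has a representation whose value oracle is equivalent to a feasibility oracle.*

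Take $\theta=1$, with $g(S)=0$ on $\mathcal F$ and $g(S)=2^{|S|}$ elsewhere. This function is supermodular because $2^{|S\cup T|}\ge2^{|S|}+2^{|T|}$ for incomparable $S,T$. Hence a guarantee in terms of $\gamma^*$ must be obtainable from feasibility queries alone.

Write $c\in[0,1]$ for the curvature of $f$, and put
$$\rho_c(x)=(1-c)\,x+c\,(1-e^{-x}).$$

**Theorem 1.2 (Approximation with Intrinsic Curvature).** *For every $\varepsilon\in(0,1)$ there is a deterministic algorithm, running in time $n^{O(1/\varepsilon^3)}$ and using only values of $f$ and feasibility queries, that returns a set $S^+$ with*
$$f(S^+)\ge\big(\rho_c(1-\gamma^*)-\varepsilon\big)f(S^*).$$
*The set $S^+$ is a feasible set together with at most one further element. For every representation $(g,\theta)$ of curvature $\gamma<1$, it satisfies $g(S^+)\le\frac{2-\gamma}{1-\gamma}\theta$. The algorithm is not told $\gamma^*$.*

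With a value oracle for a cost of curvature $\gamma$, and with the same overflow, the guarantees of [10, Theorems 3.1 and 3.5] are $1-e^{-(1-\gamma)}$ in general and
$$1-\big(1-(1-c)(1-\gamma)\big)^{1/(1-c)} \tag{2}$$
for $c<1$. The ratio $\rho_c(1-\gamma)$ equals these at $c=1$ and $c=0$, and is strictly larger in between.

Theorem 3.3 shows that no algorithm with polynomially many queries attains $\rho_c(1-\gamma^*)$. This is therefore the exact approximation threshold. Theorem 3.4 treats strictly feasible solutions. At curvature $2/3$ it gives the ratio $0.282$, against an upper bound of $0.284$.

### 1.2 Hidden Supermodular Constraints in Machine Learning

Two applications from [10] illustrate the model.

**Debating Agents:** A team of agents may have to finish within a quota, on a platform that reports only whether the quota was exceeded.

**Sensors with Interference:** A deployment may pass or fail a communication test that assigns no numerical cost to interference.

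Such constraints cannot in general be replaced by a fitted linear budget. Take $k^2$ disjoint blocks $V_i$ of size $k+1$, with $g(S)=\sum_i|S\cap V_i|^2$ and $\theta=k^2$. The Euclidean triangle inequality gives curvature at most $2/3$. Every block is infeasible, and every set with one element per block is feasible. By averaging, any linear budget that excludes all blocks is exceeded by a factor greater than $k-1$ on some feasible set.

### 1.3 Approximation Results in Similar Problems

For an explicit knapsack, Sviridenko [11] obtains $1-1/e$ by partial enumeration. Sviridenko, Vondrák and Ward [12] obtain the optimal $1-c/e-\varepsilon$ for matroids, and Yoshida [13] obtains it for an explicit knapsack.

Oracle lower bounds for knapsack go back at least to Hausmann, Kannan and Korte [5]. Messana, Chen, Lodi and Ceselli [7] study hidden linear constraints. They give heuristics, and prove an $\Omega(n^{1/\varepsilon})$ query lower bound for deterministic $(1-\varepsilon)$-approximation. Work on comparison oracles [2, 9] hides the objective instead of the constraint. We know of no earlier guarantee for supermodular budgets of bounded curvature accessed through feasibility queries.

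Several of our tools are borrowed:

- Non-oblivious local search for submodular objectives is due to Filmus and Ward [3]. We adapt the deterministic potential of Buchbinder and Feldman [1].
- Splitting off a modular part of the objective comes from [12]. Li [6] combined it with that potential.
- The objective in our lower bound follows the planted-set method of Nemhauser and Wolsey [8], with a modular term as in [12].

The new ingredients are the exchange procedure of Lemma 3.1 and the hidden cost in Theorem 3.3.

## 2 Background

Write $f(T\mid S)=f(S\cup T)-f(S)$. The curvature of $f$ is the least $c\in[0,1]$ such that $f(v\mid V\setminus\{v\})\ge(1-c)f(v)$ for all $v$.

For supermodular $g$, the marginal $g(Z\mid B)$ increases with $B$ as long as $B$ is disjoint from $Z$. If $Z$ is partitioned into sets $Z_i$, telescoping gives
$$\sum_i g(Z_i\mid B)\le g(Z\mid B)\quad\text{if } Z\cap B=\varnothing, \tag{3}$$
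$$g(B)-g(B\setminus Z)\le\sum_i g(Z_i\mid B\setminus Z_i)\quad\text{if } Z\subseteq B. \tag{4}$$

For the analysis, fix any representation of curvature at most $\gamma<1$. Put $\lambda=1-\gamma$ and $\kappa=\gamma/(1-\gamma)$, so that $1+\kappa=1/\lambda$. Applying (1) with the costlier of two sets as $T$ gives
$$g(S\cup T)\le g(S)+g(T)+\kappa\theta\qquad\text{for all }S,T\in\mathcal F. \tag{5}$$

When proving approximation ratios, we enlarge $\theta$ slightly without changing $\mathcal F$, and rescale. We may thus assume that $\theta=1$ and that $g<1$ on $\mathcal F$.

We use one external result: a submodular function given by a value oracle can be minimized in polynomial time [4].

## 3 Methods and Analysis

We use local search. Exchanges of bounded size do not suffice, since one valuable element may have to be traded for many less valuable ones, or the reverse. The main task is to find such trades when the costs interact and cannot be observed.

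### 3.1 Local Search based on Feasibility Queries

Fix an integer $t\ge3$, and put $\alpha=t/(t-1)$. Fix a feasible set $S_0$ and a set $E\subseteq V\setminus S_0$. For $X\subseteq E$, define
$$G(X)=g(X\mid S_0),\qquad \sigma=1-g(S_0)>0.$$
Call $X$ *affordable* if $G(X)\le\sigma$. One feasibility query decides this.

The analysis compares against a set $R\subseteq E$ and uses a number $D$ such that
$$G(R\mid X)\le D\qquad\text{for every affordable }X. \tag{6}$$
The algorithm knows none of $G,\sigma,R,D$.

**Lemma 3.1 (Exchange).** *Let $A$ be affordable, and let $P\subseteq A$ carry weights $w:P\to\{1,\dots,n\}$. Let $\phi$ be a normalized monotone submodular function on $E\setminus A$ with singleton values at most $n$. Call a pair $X\subseteq E\setminus A$, $Q\subseteq P$ an improving exchange if $(A\setminus Q)\cup X$ is affordable and $\phi(X)\ge w(Q)+1$.*

*There is a deterministic procedure, running in time $n^{O(t)}$, that searches for an improving exchange. If it finds none, then for every $\pi>0$ at least one of the following holds:*

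*(i) $\phi(R\setminus A)\le\alpha\pi\big(D-G(R\cap A)\big)+10tn$;*

*(ii) $\pi\big(\sigma-G(A\setminus J)\big)\le\alpha\,w(J)+10tn$ for all $J\subseteq P$.*

*Proof idea.* Regard $\pi$ as a rate at which unused budget is converted into value. If both statements fail, changing $O(t)$ elements increases the sum of value and converted budget. A recursive bisection turns this unobservable gain into a feasible improvement. At each split, supermodularity ensures that one of the two branches can make progress, and we try both. The complete proof is in the Appendix.

Now let the objective on $E$ be $F=h+\ell$, where $h$ is normalized monotone submodular and $\ell$ is nonnegative modular. Suppose we know $\omega>0$ with $F(v)\le\omega$ for all $v\in E$. Rescale $F$ so that $\omega=n$.

The search maintains an affordable set $A$, partitioned into color classes $A_1,\dots,A_t$. For $I\subseteq[t]$, put $A_I=\bigcup_{i\in I}A_i$. Let $\mathbb E_k$ denote the average over all $I$ of size $k$, and put $h_k=\mathbb E_k\,h(A_I)$. For a parameter $\Lambda\in(0,1]$, define
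$$b_k=(1+\Lambda/t)^{k-t-1},\qquad \Phi(A)=\ell(A)+\sum_{k=1}^t\frac{b_k}{k}\,h_k,$$
$$\phi_i(X)=\ell(X)+\sum_{k=1}^t\frac{b_k}{k}\,\mathbb E_k\big[\mathbf 1_{i\in I}\,h(X\mid A_I)\big]\qquad(X\subseteq E).$$

If $X\cap A=\varnothing$, then $\phi_i(X)$ is the increase in $\Phi$ when $X$ is inserted with color $i$. Each $\phi_i$ is monotone submodular, and so is $\Phi$ as a function of colored elements. Since $b_k\le1$ and $\mathbb E_k\mathbf 1_{i\in I}=k/t$, we have $\phi_i\le F$. In particular, all single-element marginals of $\Phi$ are at most $n$.

Order each class. For $v\in A_j$, let $p(v)$ be its marginal in $\Phi$ given the other classes and the earlier elements of $A_j$. By submodularity, deleting $Q\subseteq A_j$ lowers $\Phi$ by at most $p(Q)$, with equality for $Q=A_j$. Put $w(v)=\max\{1,\lceil p(v)\rceil\}$.

**Algorithm 1: Local search.** Start from $A=\varnothing$. Apply the following moves, recomputing $w$ and $\phi_i$ each time, until neither applies.

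1. Recolor one element, if this raises $\Phi$ by at least $1$.
2. For each pair of colors $i,j$, run Lemma 3.1 with $P=A_j$ and $\phi=\phi_i$. If it finds $(X,Q)$, delete $Q$ and insert $X$ with color $i$.

Each move raises $\Phi$ by at least $1$, and $\Phi\le n^2$. The running time is therefore $n^{O(t)}$.

### 3.2 Main Guarantees

**Theorem 3.2 (Elements of Small Value).** *If (6) holds and $\Lambda D\le\sigma$, then Algorithm 1 returns an affordable set $A$ with*
$$F(A)\ge\Lambda\,\ell(R)+(1-e^{-\Lambda})\,h(R)-\tfrac3tF(R)-21t^2\omega.$$

*Proof.* Increase $D$ to $\sigma/\Lambda$. Put $O=R\cap A$ and $\Delta=10t^2n$, and fix a color $i$.

Suppose (i) fails for $\phi_i$ at some $\pi$. Then (ii) holds for every class $A_j$. By (4) and $G(A)\le\sigma$, every $J\subseteq A$ satisfies
$$\sigma-G(A\setminus J)\le\sum_j\big(\sigma-G(A\setminus(J\cap A_j))\big).$$
Taking $J=A$ and $J=A\setminus O$ gives
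$$\pi\sigma\le\alpha w(A)+\Delta,\qquad \pi(\sigma-G(O))\le\alpha\big(w(A)-w(O)\big)+\Delta. \tag{7}$$
Let $\pi$ be the largest number satisfying (7). It is positive and finite. Statement (i) holds for all larger numbers, so it also holds at $\pi$ by continuity.

For $v\in O$, reinserting $v$ with color $i$ after deleting it gains at least $\phi_i(v)$. No recoloring move applies, so $\phi_i(v)\le w(v)+1$. Subadditivity, (i) and (7) now give
$$
\begin{aligned}
\phi_i(R)&\le\alpha\pi\big(D-G(O)\big)+w(O)+\Delta\\
&=\alpha\pi\sigma(1/\Lambda-1)+\alpha\pi(\sigma-G(O))+w(O)+\Delta\\
&\le\big(\alpha^2w(A)+\alpha\Delta\big)/\Lambda+\Delta .
\end{aligned}
$$
Using $\alpha^{-2}\ge1-2/t$, $w(A)\le p(A)+n$ and $\phi_i\le F$, we obtain
$$p(A)\ge\Lambda\,\phi_i(R)-\tfrac2tF(R)-21t^2n. \tag{8}$$

The quantity $p(A)$ is the sum over $j$ of the loss from deleting $A_j$. Hence
$$p(A)=\ell(A)+\sum_{k=1}^tb_k(h_k-h_{k-1}).$$
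Monotonicity of $h$ gives
$$\frac1t\sum_i\phi_i(R)\ge\ell(R)+\frac1t\sum_{k=1}^tb_k\big(h(R)-h_k\big).$$
Average (8) over $i$ and substitute these two expressions. Since $b_k(1+\Lambda/t)=b_{k+1}$, $b_{t+1}=1$, $h_0=0$ and $h_t=h(A)$, the sums telescope:
$$F(A)\ge\Lambda\,\ell(R)+(1-b_1)\,h(R)-\tfrac2tF(R)-21t^2n.$$
Finally, $b_1=(1+\Lambda/t)^{-t}\le e^{-\Lambda+\Lambda^2/(2t)}\le e^{-\Lambda}+1/t$. ∎

We handle elements of large value by enumeration. Unlike in the linear case, we may need to keep only some of the guessed elements.

*Proof of Theorem 1.2.* Put $t=\lceil5/\varepsilon\rceil$, $r=21t^3$ and $\ell(v)=f(v\mid V\setminus\{v\})$.

**The algorithm.** Enumerate all feasible $Y$ with $|Y|\le r$ and $f(Y)>0$, all $S_0\subseteq Y$, and all $\Lambda\in\{1/t,2/t,\dots,1\}$. For each choice, run Algorithm 1 with
$$F=f(\cdot\mid Y),\qquad h=F-\ell,\qquad\omega=f(Y)/r,\qquad E=\{v\notin Y:F(v)\le\omega\}.$$
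Here $h$ is monotone by submodularity of $f$. Call $\varnothing$ and the resulting feasible sets $S_0\cup A$ *candidates*. Return the best set obtained from a candidate by adding at most one element $y$ with $\{y\}\in\mathcal F$. The running time is $n^{O(t^3)}$, and (5) gives the stated bound on the cost.

**The right guess.** We may assume $f(S^*)=1$. If $|S^*|\le r$, the choice $Y=S_0=S^*$ is optimal. Otherwise, order $S^*$ greedily by marginal value, and let $Y$ consist of its first $r$ elements. Put $a=f(Y)$ and $R=S^*\setminus Y$. Then $R\subseteq E$, $F(R)=1-a$, and $\ell(R)\ge(1-c)F(R)$.

By (3), $g(R)\le1-g(Y)$. By (5), condition (6) therefore holds for every $S_0\subseteq Y$ with
$$D=1+\kappa-g(Y)>0.$$
Apply Theorem 3.2 with $\Lambda$ equal to $\min\{1,\sigma/D\}$ rounded down to the grid. We have $\Lambda\ge1-e^{-\Lambda}$, and $\rho_c$ is $1$-Lipschitz. Thus, for every $Y'\subseteq Y$,
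$$f(Y'\cup A)\ge f(Y')+F(A)\ge f(Y')+(1-a)\,\rho_c\big(\min\{1,\sigma/D\}\big)-\varepsilon. \tag{9}$$
If the rounding gives $0$, then (9) holds for any $A$.

**Choosing $S_0$.** Fix an order on $Y$. Let $\hat f(v)$ and $\hat g(v)$ be the marginals of $v$ given its predecessors. The modular functions $\hat f,\hat g$ satisfy $\hat f\le f$ and $\hat g\ge g$ on subsets of $Y$, with equality at $Y$.

Sort $Y$ by decreasing $\hat f/\hat g$, placing elements with $\hat g=0$ first. Let $S_0$ be the longest prefix with $\hat g(S_0)\le\lambda g(Y)$. Let $Y'$ be $S_0$ together with the next element, if there is one. Then $f(Y')\ge\lambda a$ and
$$\sigma\ge1-\lambda g(Y)=\lambda D.$$
By (9), the output has value at least $\lambda a+(1-a)\rho_c(\lambda)-\varepsilon\ge\rho_c(\lambda)-\varepsilon$.

The output does not depend on the representation used in this analysis. Taking the infimum over representations completes the proof. ∎

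**Remark.** To compare with (2), let $0<c<1$ and $z(x)=1-\rho_c(x)$. For $0<x\le1$,
$$\big(1-(1-c)x\big)z'(x)+z(x)=-c(1-c)\,x\,(1-e^{-x})<0.$$
So $z(x)\big(1-(1-c)x\big)^{-1/(1-c)}$ decreases strictly from $1$. It follows that $\rho_c(1-\gamma)$ exceeds (2).

**Theorem 3.3 (Tightness for All Algorithms).** *Fix $c\in[0,1]$, $\gamma\in[0,1)$ and an integer $q\ge1$. Consider a randomized algorithm that makes at most $n^{q/2}$ value and feasibility queries, and returns a feasible set plus at most one element. For infinitely many $n$, there is an instance with objective curvature at most $c$ and intrinsic curvature at most $\gamma$ on which, with probability $1-o(1)$, its ratio is at most*
$$\rho_c\Big((1-\gamma)\frac{q}{q+1}\Big)+o(1).$$

Since $\rho_c'\ge1/e$ on $[0,1]$, coming within $\varepsilon$ of the threshold requires $n^{\Omega(1/\varepsilon)}$ queries for fixed $\gamma$.

*Proof.* Let $k$ be large, $n=k^6$, $m=\lfloor\lambda kq/(q+1)\rfloor$ and $\zeta=q/k$. Choose a uniformly random set $R$ of size $k$. Write $a_S=|S\cap R|$ and $b_S=|S\setminus R|$.

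**The cost function.** Let
$$g(S)=\frac mk\,a_S+b_S+\frac\kappa k\,a_Sb_S,\qquad\theta=m.$$
This function is monotone and supermodular, and $R$ is feasible. Suppose $g(T)\ge g(S)$, and put $T'=T\setminus S$. Since $a_S+a_{T'}\le k$,
$$g(T\mid S)=g(T')+\frac\kappa k(a_Sb_{T'}+a_{T'}b_S)\le g(T)+\kappa\max\{b_S,b_{T'}\}\le(1+\kappa)g(T).$$
So the curvature is at most $\gamma$.

We can rewrite the cost as
$$g(S)=|S|-a_S\Big(1-\frac{m+\kappa b_S}{k}\Big).$$
If $|S|\le m$, the bracket is nonnegative and $S$ is feasible. If $|S|=m+1$ and $a_S\le q$, the bracket is $1/(q+1)+o(1)$. The subtracted term is then less than $1$, so $S$ is infeasible.

**The objective.** Let $\psi(x)=e^{-x}$ on $[0,\zeta]$ and $\psi(x)=e^{-\zeta}(1+\zeta-x)$ on $[\zeta,1]$. Define
$$f(S)=(1-c)\frac{|S|}{k}+c\,\min\Big\{1-\zeta,\;1-\psi(a_S/k)\,e^{-b_S/k}\Big\}.$$
The function $\psi$ is positive, decreasing and convex, so $f$ is monotone submodular. Its single-element marginals lie in $[(1-c)/k,\,1/k]$, so its curvature is at most $c$. Also, $f(R)\ge1-\zeta$.

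**Execution of the algorithm.** Compare this with the instance having constraint $|S|\le m$ and objective
$$f_0(S)=(1-c)|S|/k+c\min\{1-\zeta,\;1-e^{-|S|/k}\}.$$
A value query has the same answer in both instances if $a_S\le q$. It also has the same answer if $|S|>k^2$, because both minima then equal $1-\zeta$. A feasibility query has the same answer if $|S|\le m$, or if a fixed $(m+1)$-subset of $S$ meets $R$ in at most $q$ elements.

A fixed set of size at most $k^2$ meets $R$ in more than $q$ elements with probability at most $(k^3/n)^{q+1}=n^{-(q+1)/2}$. Fix the algorithm's random bits and run it on the comparison instance. Append two queries, checking the feasible part of its output and the value of the whole output.

By a union bound, all answers agree with those of the planted instance with probability $1-o(1)$. In that event, the output has at most $m+1$ elements and value at most $\rho_c((m+1)/k)$. Averaging over the random bits gives a fixed $R$ with the stated property. ∎

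### 3.3 Removing the Overflow

If $\mathcal F$ has a modular representation, the proof of Theorem 1.2 chooses $S_0=Y$ and needs no extra element. For positive curvature we have the following bound.

**Theorem 3.4 (Feasible Solutions).** *Suppose $\mathcal F$ has a representation of curvature at most $\gamma\in(0,1)$. Put $\mu=\rho_c\big(\min\{1,(1-\gamma)/\gamma\}\big)$. The best candidate in the proof of Theorem 1.2 is feasible and has ratio at least*
$$\min\Big\{\rho_c(1-\gamma),\;\frac{\mu}{1+\mu}\Big\}-\varepsilon.$$

*Proof.* Let $\eta$ be this minimum, and put $x=1/D\in[\lambda,1/\kappa]$. For $S_0=Y$ we have $\sigma/D=1-\kappa x$, and for $S_0=\varnothing$ we have $\sigma/D=x$.

Apply (9) with $Y'=S_0$ in both cases, and average with weights $\eta$ and $1-\eta$. The better candidate has value at least $\eta a+(1-a)u(x)-\varepsilon$, where
$$u(x)=\eta\,\rho_c(1-\kappa x)+(1-\eta)\,\rho_c(\min\{1,x\}).$$
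The function $u$ is concave. At the endpoints, $u(\lambda)=\rho_c(\lambda)\ge\eta$ and $u(1/\kappa)=(1-\eta)\mu\ge\eta$. Hence $u(x)\ge\eta$ throughout. ∎

For modular objectives and $\gamma\ge1/2$, this ratio is $1-\gamma-\varepsilon$, which is optimal by Theorem 3.3.

## 4 Conclusions and Remarks

With one element of overflow, the approximation threshold under a hidden supermodular constraint is $\rho_c(1-\gamma^*)$. In particular, the factor $1-e^{-(1-\gamma)}$, which arose in [10] from the analysis of one algorithm, is the limit for all polynomial-query algorithms that see only feasibility. It can be approached for the best representation without ever finding that representation.

Three questions are not settled here. The exponent in the running time lies between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^3)$, and the algorithm as stated is not practical. Theorem 3.4 does not determine the strictly feasible ratio for all parameters. Finally, Theorem 3.3 does not apply to algorithms that are given the values of a low-curvature representation.

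## A Complete Proofs

### A.1 Bisection with Hidden Costs

Let $U$ be a set of *items* with positive integer weights $w$, and fix a downward-closed family of *valid* subsets of $U$. Let $H$ be a monotone function on valid sets that is supermodular on the subsets of each valid set. Call $T$ *admissible* if it is valid and $H(T)\le\sigma$.

The following procedure takes a valid *base* $B$, a *target* $\tau$ and a *tolerance* $d>0$. It either fails or returns an admissible set of weight at least $\tau-d$.

**Algorithm 2: Settle$(B,\tau,d)$.** The call is *upward* if $\tau>w(B)$, and *downward* otherwise. Its *gap* is $s=|\tau-w(B)|$. Let $N$ consist of the items of weight at most $s/t$ that lie outside $B$ (upward) or inside $B$ (downward).

1. If some $Z\subseteq N$ with $|Z|\le3t$ makes $B\triangle Z$ admissible and of weight at least $\tau$, return $B\triangle Z$.
2. Set $T=B\setminus N$. If $N=\varnothing$ or $T$ is not admissible, fail.
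3. While the deficit $\delta=\tau-w(T)$ exceeds $d$:
   - Partition $B\triangle T$ into $X_1,X_2$ with $|w(X_1)-w(X_2)|\le s/t$.
   - Run Settle$(B\triangle X_i,\ \tau-\delta/2,\ \delta/4)$ for $i=1,2$.
   - If both calls fail, fail. Otherwise replace $T$ by a returned set.
4. Return $T$.

**Lemma A.1.** *The children of a call with gap $s$ have valid bases, the same direction as their parent, and gaps in $[s/3,2s/3]$. If $d\le\tau$, the total number of calls is at most $(1+s)^9\tau/d$.*

*Proof.* We maintain the invariant $B\triangle T\subseteq N$, both for the current set and for any returned set. Under this invariant, the partition is found by placing each item on the currently lighter side. The valid sets $B$ and $T$ are nested, and both new bases lie between them.

A child's target is $(\tau+w(T))/2$. The weight of its base is within $s/(2t)\le s/6$ of $(w(B)+w(T))/2$. This proves the claims about direction and gap. It follows that the child's set $N$ is contained in its parent's, which preserves the invariant.

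A call with children has gap at least $t$. The recursion therefore has height at most $\log_{3/2}(1+s)$. Targets decrease down the recursion, so every tolerance is at most the original target $\tau$.

We claim that a call with tolerance $d'$ and height at most $j$ generates at most $33^j\tau/d'$ calls, including itself. This is clear for $j=0$. Each completed iteration multiplies the deficit by at most $3/4$, and every iteration starts with $\delta>d'$. Hence $\sum1/\delta\le4/d'$ over the iterations. By induction, the number of calls is at most
$$1+\sum 2\cdot33^{j-1}\frac{4\tau}{\delta}\le1+32\cdot33^{j-1}\frac{\tau}{d'}\le33^j\frac{\tau}{d'}.$$
The lemma follows since $\log_{3/2}33<9$. ∎

Fix $\pi>0$, and put
$$L(T)=w(T)+\pi(\sigma-H(T)).$$
A call is *funded* if $L(B)\ge\tau$. This notion is used only in the analysis.

**Lemma A.2.** *Suppose a funded call with base $B$ and gap $s$ fails.*

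*(a) If it is upward, then it or one of its descendants has an admissible base $B'\supseteq B$ such that*
$$w(Q)\le\alpha\pi H(Q\mid B')+3s$$
*for every $Q\subseteq N\setminus B'$ with $B'\cup Q$ valid.*

*(b) If it is downward, then $\pi\big(\sigma-H(B\setminus Q)\big)\le\alpha w(Q)+3s$ for every $Q\subseteq N$.*

*Proof.* In Step 3, the union and intersection of the new bases are $B$ and $T$, in some order. Since $L$ is submodular and $T$ is admissible,
$$L(B\triangle X_1)+L(B\triangle X_2)\ge L(B)+L(T)\ge\tau+w(T)=2(\tau-\delta/2).$$
Thus a funded call that fails in Step 3 has a funded child that fails.

We obtain a chain of funded failing calls, with bases $B=B_0,\dots,B_m$ and gaps $s=s_0,\dots,s_m$, whose last call fails in Step 2. Step 1 finds nothing in any of them. Lemma A.1 gives $\sum_js_j\le3s$.

For $j<m$, let *band $j$* consist of the items with weights in $(s_{j+1}/t,\,s_j/t]$. All of these weights exceed $s_j/(3t)$.

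**(a)** The bases increase. Funding gives $\pi(\sigma-H(B_j))\ge s_j$, so all of them are admissible. Put $B'=B_m$. The last call can fail only because its set $N$ is empty. Hence every item of $Q$ lies in a band.

From the part of $Q$ in band $j$, repeatedly remove an inclusion-minimal group $Z$ of weight at least $s_j$. Each group has at most $3t$ items and weight at most $(1+1/t)s_j\le\alpha s_j$. The remainder weighs less than $s_j$.

The set $B_j\cup Z$ is valid and reaches the target of call $j$. Step 1 did not return it, so $H(B_j\cup Z)>\sigma$. Consequently,
$$\pi H(Z\mid B')\ge\pi H(Z\mid B_j)\ge s_j\ge w(Z)/\alpha.$$
Sum over the groups using (3), and add the remainders.

**(b)** The bases decrease. Taking $Z=\varnothing$ in Step 1 shows that none is admissible. Let $B'$ be $B_m$ with all items of weight at most $s_m/t$ removed. Either reason for failure in Step 2 implies $H(B')>\sigma$. Every item of $Q\cap B'$ lies in a band.

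Partition the part of $Q\cap B'$ in band $j$ by repeatedly removing an inclusion-maximal group $Z$ of weight at most $s_j$. Each group has at most $3t$ items. Every group but the last weighs at least $(1-1/t)s_j=s_j/\alpha$.

The set $B_j\setminus Z$ reaches the target of call $j$, so $H(B_j\setminus Z)>\sigma$. Funding gives $\pi(H(B_j)-\sigma)\le s_j$. Therefore
$$\pi H(Z\mid B'\setminus Z)\le\pi H(Z\mid B_j\setminus Z)\le s_j.$$
Summing with (4), and using monotonicity, we conclude that
$$\pi\big(\sigma-H(B\setminus Q)\big)\le\pi\big(H(B')-H(B'\setminus Q)\big)\le\alpha w(Q)+3s.\qquad∎$$

### A.2 The Exchange Lemma

*Proof of Lemma 3.1.*

**Items.** There are two kinds of items. The elements of $P$ keep their weights. For $z\in E\setminus A$ and $k\in\{1,\dots,n\}$, the *pair* $(z,k)$ has weight $k$. It represents inserting $z$ and claiming a gain of $k$.

An item set is valid if its pairs use distinct elements, and every subcollection of its pairs weighs at most the $\phi$-value of the elements it uses. Validity is downward closed and can be tested by submodular minimization.

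An item set $T$ represents
$$\overline T=(A\setminus P)\cup(T\cap P)\cup\{z:(z,k)\in T\}.$$
Put $H(T)=G(\overline T)$. This satisfies the assumptions of Section A.1, and $\overline P=A$. Any admissible $T$ with $w(T)>w(P)$ describes an improving exchange.

**The procedure.** Run Settle$(B,\tau,1/2)$ for all valid $B$ with $|B\triangle P|\le3t$, and all integers $\tau>w(P)$ with $|\tau-w(B)|\le2tn$. Call these the *initial calls*. Weights are integers, so a successful initial call yields an improving exchange.

Also check whether the base of any call, at any depth, describes an improving exchange when measured by its actual $\phi$-value. There are at most $n^2$ items, so Lemma A.1 bounds the total time by $n^{O(t)}$.

Suppose nothing is found, and fix $\pi>0$.

**Choosing a deletion.** For $Z\subseteq P$ with $|Z|\le t$, put
$$s(Z)=\min\big\{tn+1,\ \lfloor\pi(\sigma-G(A\setminus Z))\rfloor\big\}.$$
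Among the sets with $s(Z)>w(Z)$, choose $Z_0$ maximizing $s(Z)$, and put $s=s(Z_0)$. If there is no such set, put $Z_0=\varnothing$ and $s=0$. Let $B=P\setminus Z_0$. In both cases,
$$L(B)\ge w(B)+s\ge w(P). \tag{10}$$
If $s\le tn$, the choice of $Z_0$ also gives, for all $Z\subseteq P$ with $|Z|\le t$,
$$\pi G(Z\mid A\setminus Z)\le\pi(\sigma-G(A\setminus Z))\le\max\{s,w(Z)\}+1. \tag{11}$$
Call an item *light* if its weight is at most $s/t$, and *heavy* otherwise.

**Turning $R$ into items.** If $s>0$, the initial call with base $B$ and target $w(B)+s$ is upward, funded and failing. Let $B'$ be given by Lemma A.2(a). If $s=0$, put $B'=B$; in this case there are no light items.

Let $X'$ be the set of elements used by the pairs of $B'$. The admissible set $B'$ does not describe an improving exchange. If $s>0$, this gives $\phi(X')<w(Z_0)+1\le s$. If $s=0$, then $X'=\varnothing$. In both cases $\phi(X')\le s$.

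List $R\setminus(A\cup X')$ as $z_1,z_2,\dots$, and put
$$k_i=\big\lfloor\phi(z_i\mid X'\cup\{z_1,\dots,z_{i-1}\})\big\rfloor,\qquad Q=\{(z_i,k_i):k_i\ge1\}.$$
By submodularity, $B'\cup Q$ is valid. Moreover,
$$w(Q)\ge\phi(R\setminus A)-s-n. \tag{12}$$

**Case 1: every set $Z$ of $2t$ heavy items of $Q$ satisfies $w(Z)\le\pi H(Z\mid B)+1$.**

Split the heavy part $Q_h$ into groups of size $2t$ and a smaller remainder. There are at most $n$ groups, and the remainder weighs at most $(2t-1)n$. By supermodularity,
$$w(Q_h)\le\pi H(Q_h\mid B')+2tn.$$
Apply Lemma A.2(a) to the light part. Combining the two bounds with (3) and (12) gives
$$\phi(R\setminus A)\le\alpha\pi H(Q\mid B')+2tn+4s+n\le\alpha\pi H(Q\mid B')+10tn.$$

Put $C=\overline{B'}$ and $O=R\cap A$. The elements used by $Q$ lie in $R\setminus(C\cup O)$, so
$$H(Q\mid B')\le G(C\cup R)-G(C\cup O).$$
The set $C\setminus R$ is affordable, so (6) gives $G(C\cup R)\le G(C\setminus R)+D$. Monotonicity and (3) give $G(C\cup O)\ge G(C\setminus R)+G(O)$. Thus $H(Q\mid B')\le D-G(O)$, which proves (i).

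**Case 2: some set $Z_1$ of $2t$ heavy items of $Q$ satisfies $w(Z_1)>\pi H(Z_1\mid B)+1$.**

Heavy items exist, so $s<tn$ and (11) applies. Consider the valid base $B_1=B\cup Z_1$ and the target $w(P)+1$. By (10), this call is funded. Since $2s+1\le w(Z_1)\le2tn$ and $w(Z_0)\le s$,
$$s\le w(B_1)-w(P)-1\le2tn.$$
It is therefore a downward initial call, and its set $N$ contains all light items of $B_1$. By assumption, it fails.

Let $J\subseteq P$ have light part $J_l$ and heavy part $J_h$. Lemma A.2(b), applied to $J_l\setminus Z_0$, gives
$$\pi\big(\sigma-H(B_1\setminus J_l)\big)\le\alpha w(J_l)+6tn.$$
By supermodularity and monotonicity, $H(B_1\setminus J_l)\le G(A\setminus J_l)+H(Z_1\mid B)$. Also, $\pi H(Z_1\mid B)\le w(Z_1)\le2tn$. Hence
$$\pi\big(\sigma-G(A\setminus J_l)\big)\le\alpha w(J_l)+8tn.$$

Finally, split $J_h$ into groups of size $t$ and one smaller remainder. Each full group weighs more than $s$. By (4), supermodularity and (11),
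$$\pi\big(G(A\setminus J_l)-G(A\setminus J)\big)\le w(J_h)+s+n\le w(J_h)+2tn.$$
Adding the last two inequalities proves (ii). ∎
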